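# Optimal relaxation and optimal splitting for two-step synchronous multisplitting iteration methods for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine the best worst-case convergence that relaxation parameters and splitting matrices can give to two-step multisplitting iterations for linear complementarity problems. Let $M$ be symmetric positive definite, and fix the sparsity pattern allowed for the splitting matrix. Let $r$ be the distance, relative to $M$, from $M$ to the matrices with this pattern. A relaxed two-step modulus-based method with explicit parameters is constructed. In $k$ half-steps it reduces the energy error by the factor $T_k(1/r)^{-2}$, where $T_k$ is the Chebyshev polynomial. This factor is exactly minimax for every matrix, pattern and $k$, in the following sense. On a class of problems generated by $M$, called its symmetric lifts, no method built from matrix products and alternating sweeps with that pattern does better, whatever its step- and processor-dependent parameters. For the full triangular pattern, $r$ is given by an angle between coordinate subspaces. For an $H_+$-matrix and its row lifts, in contrast, the unrelaxed projected iteration is minimax. For the five-point matrix on an $m\times m$ grid cut into $\ell$ equal strips of at least two rows, the minimax number of half-steps has order $\sqrt{m\ell}\,\log(1/\epsilon)$.

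**Keywords** Linear complementarity problem · Relaxation · Multisplitting · Chebyshev acceleration · Lower bound

**Mathematics Subject Classification** 65F10 · 65Y05 · 90C33

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $z$ with

$$w=Mz+q\ge0,\qquad z\ge0,\qquad z^Tw=0 .$$

Contact, obstacle and equilibrium models lead to such problems; see Cottle et al. (1992).

The modulus-based matrix splitting methods of Bai (2010) start from the equivalent equation

$$(\Omega+M)x=(\Omega-M)|x|-\gamma q, \tag{1}$$

where $\Omega$ is a positive diagonal matrix, $\gamma>0$, $z=(|x|+x)/\gamma$ and $w=\Omega(|x|-x)/\gamma$. Bai and Zhang (2013) distributed the iteration over $\ell$ processors, and Zhang (2011, 2015) alternated two splittings. Following a paradigm of Bai (2024), Zhang et al. (2024) added a relaxation parameter $\lambda^{(k,i)}$ for step $k$ and processor $i$. They proved convergence for $H$-splittings, measured time savings of 17% to 48%, and left the optimal choice of $\lambda^{(k,i)}$ open. Their error bound is smallest at $\lambda^{(k,i)}=1$, so it does not explain the savings.

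A broader question lies behind theirs. Once the partition among processors and the order of the sweeps are fixed, how fast can any choice of splittings and relaxation parameters make the iteration converge?

For symmetric linear systems, a forward and a backward sweep admit Chebyshev acceleration (Golub and Varga 1961; Young 1971). Less is known under constraints. Projected SOR and SSOR converge (Cryer 1971; Mangasarian 1977), and Park (2027) showed that one block Gauss–Seidel sweep with separable constraints contracts the energy at least as well as its linear counterpart. Accelerated rates are known for proximal steps in a symmetric metric (Beck and Teboulle 2009; Upadhyaya et al. 2026), for additive Schwarz methods (Park 2020), and for two blocks (Chambolle and Pock 2015). They are also known for symmetric Gauss–Seidel sweeps with one nonsmooth block (Li et al. 2019). The safeguarded extrapolation of Sengar et al. (2026) has a global linear rate and a local analysis of its gain. None of these works identifies the best splitting and relaxation for a given matrix and multisplitting.

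This paper answers the question in a minimax sense. The results are as follows.

- For symmetric positive definite $M$, relaxing both the iterate and the slack vector gives the exact Chebyshev bound, from every nonnegative initial vector (Theorem 7).
- For every such $M$ and every sparsity pattern, this method with the best splitting is exactly optimal among local methods on the symmetric lifts of $M$ (Theorem 8). These terms are defined in Sect. 3.2. The best splitting solves a semidefinite program, and the optimal parameters need not depend on the processor.
- For the full triangular pattern, the optimal factor is that of the hardest cut of the unknowns into a leading and a trailing block (Theorem 9).
- On the row lifts of an $H_+$-matrix, no local method improves on the unrelaxed projected iteration (Theorem 10).

The lower bounds concern lifts of $M$, of order at most $(k+1)n$, and not the single matrix $M$. Some enlargement is needed, because a method tailored to one finite problem can terminate. The method is constructed in Sect. 2 and analyzed in Sect. 3. Model problems are treated in Sect. 4, and Sect. 5 concludes.

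We now fix the notation. The diagonal part of $M$ is $D_M$, and $\langle M\rangle$ is its comparison matrix. An $H_+$-matrix has a positive diagonal and a comparison matrix that is a nonsingular $M$-matrix. If $M$ is an $H_+$-matrix, or if $M+M^T$ is positive definite, LCP$(M,q)$ has a unique solution $z^*$ (Cottle et al. 1992). We put $w^*=Mz^*+q$. The symbol $\succeq$ denotes the semidefinite order, and $\|v\|_A^2=v^TAv$.

- A *pattern* is a set $\mathcal S$ of index pairs containing all pairs $(i,i)$. A matrix *has pattern* $\mathcal S$ if it vanishes outside $\mathcal S$.
- We put $\mathcal S_k=\mathcal S$ for odd $k$ and $\mathcal S_k=\{(j,i):(i,j)\in\mathcal S\}$ for even $k$.
- For symmetric positive definite $M$, we put $\varrho_M(G)=\|M^{-1/2}GM^{-1/2}\|_2$ and

$$r_{\mathcal S}(M)=\min\{\varrho_M(F-M):\ F\text{ has pattern }\mathcal S\}. \tag{2}$$

Taking for $F$ a small positive multiple of $I$ shows that $r_{\mathcal S}(M)<1$. Problem (2) is a semidefinite program, since

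$$\varrho_M(G)\le r\iff\begin{pmatrix}rM&G\\G^T&rM\end{pmatrix}\succeq0. \tag{3}$$

For symmetric positive definite $M$, the solution $z^*$ minimizes $f(z)=\frac12z^TMz+q^Tz$ over $z\ge0$. The primal and dual energy errors are

$$\Phi(z)=f(z)-f(z^*)=\tfrac12\|z-z^*\|_M^2+w^{*T}z,\qquad \Psi(v)=\tfrac12\|v-w^*\|_{M^{-1}}^2+z^{*T}v .$$

## 2 New method

We first recall the existing scheme. Let $M=F_i^{(s)}-G_i^{(s)}$ for $s=1,2$ and $i=1,\dots,\ell$, and let $E_i\ge0$ be diagonal matrices with $\sum_iE_i=I$.

**Method 1** (Zhang et al. 2024) Given $x^{(k)}$, processor $i$ computes

$$\begin{cases}(\Omega+F_i^{(1)})x^{(k+\frac13,i)}=G_i^{(1)}x^{(k)}+(\Omega-M)|x^{(k)}|-\gamma q,\\ (\Omega+F_i^{(2)})x^{(k+\frac23,i)}=G_i^{(2)}x^{(k+\frac13,i)}+(\Omega-M)|x^{(k+\frac13,i)}|-\gamma q.\end{cases}$$

Then $x^{(k+1)}=\sum_iE_i\big[\lambda^{(k,i)}x^{(k+\frac23,i)}+(1-\lambda^{(k,i)})x^{(k)}\big]$.

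In the multisplitting used by Zhang et al. (2024), the $E_i$ partition the unknowns. The matrices $F_i^{(1)}$ have the pattern $\mathcal S=\{(a,b):a\ge b,\ a\text{ and }b\text{ on the same processor}\}$, and the matrices $F_i^{(2)}$ have the transposed pattern.

The new method keeps this structure, but relaxes $z$ and $w$ separately. From now on $k$ counts half-steps. Let $M=F-G$ be symmetric positive definite, with $\varrho_M(G)\le r$ and $0<r<1$. Define $\theta>0$ by $\cosh\theta=1/r$, and put

$$s_k=\sinh k\theta,\qquad c_k=\cosh k\theta=T_k(1/r),\qquad \lambda_k=1-\frac{s_{k-1}}{s_{k+1}},\qquad \mu_k=\frac{1-e^{-2\theta}}{1-e^{-2k\theta}} . \tag{4}$$

Let $B=F/(1-r^2)$. Put $B_k=B$ for odd $k$ and $B_k=B^T$ for even $k$.

**Method 2** Given $z^{(0)}\ge0$, set $y^{(0)}=y^{(1)}=z^{(0)}$ and $v^{(0)}=0$. For $k=1,2,\dots$, form $A_k=\frac{\lambda_k}{(2-\lambda_k)\mu_k}B_k$, $\Omega_k=D_{A_k}$ and

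$$h^{(k)}=\frac1{\mu_k}\Big[My^{(k)}+q-(1-\mu_k)v^{(k-1)}-B_k\Big(y^{(k)}-\frac{2-2\lambda_k}{2-\lambda_k}\,y^{(k-1)}\Big)\Big].$$

Solve

$$(\Omega_k+A_k)x=(\Omega_k-A_k)|x|-\gamma h^{(k)}, \tag{5}$$

and set $z^{(k)}=(|x|+x)/\gamma$ and $w^{(k)}=\Omega_k(|x|-x)/\gamma$. Then relax:

$$y^{(k+1)}=\lambda_kz^{(k)}+(1-\lambda_k)y^{(k-1)},\qquad v^{(k)}=\mu_kw^{(k)}+(1-\mu_k)v^{(k-1)} . \tag{6}$$

Some comments on Method 2 are in order.

- Equation (5) says that $z^{(k)}$ solves LCP$(A_k,h^{(k)})$ with slack $w^{(k)}$. The solution is unique, because $B+B^T$ is positive definite by Lemma 3 below.
- If $F$ is triangular, (5) is solved by one substitution that uses the newest moduli, as in Zheng and Yin (2013). If $F$ is also block diagonal, the processors sweep independently. They exchange data once per half-step, and no inner products are needed.
- We have $0<\lambda_k,\mu_k\le1$, so $y^{(k)}\ge0$ and $v^{(k)}\ge0$. Since $\lambda_1=\mu_1=1$, the first half-step is an ordinary projected sweep.
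- Any splitting with a known bound $r<1$ can be used.Substituting (6) into $w^{(k)}=A_kz^{(k)}+h^{(k)}$ gives

$$y^{(k+1)}+(1-\lambda_k)y^{(k-1)}=(2-\lambda_k)\big[y^{(k)}-B_k^{-1}(My^{(k)}+q-v^{(k)})\big]. \tag{7}$$

This is a three-term recurrence of Golub–Varga type, driven by the averaged slack $v^{(k)}$.

## 3 Convergence analysis

We begin with four lemmas. Throughout Lemmas 3, 4 and 6, $M$ is symmetric positive definite.

**Lemma 3** *Let $M=F-G$, $0<r<1$, $B=F/(1-r^2)$ and $\sigma^2=r^2/(1-r^2)$. The following statements are equivalent:*

(a) $\varrho_M(G)\le r$;

(b) *$B$ is nonsingular and $\|I-B^{-1}M\|_M\le r$;*

(c) *$|u^T(B-M)v|^2\le\sigma^2\,u^T(B+B^T-M)u\;\|v\|_M^2$ for all $u,v$.*

*They imply $B+B^T\succeq M$ and $\|I-B^{-T}M\|_M\le r$.*

*Proof* Put $X=M^{-1/2}BM^{-1/2}$. The three statements read

$$\begin{aligned}((1-r^2)X-I)((1-r^2)X-I)^T&\preceq r^2I,\\ (X-I)(X-I)^T&\preceq r^2XX^T,\\ (X-I)(X-I)^T&\preceq\sigma^2(X+X^T-I).\end{aligned}$$

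Each expands to $(1-r^2)XX^T\preceq X+X^T-I$. This inequality gives $X+X^T\succeq I$, so $X$ is nonsingular. Finally, (a) is invariant under transposition. □

**Lemma 4** *If $M_0$ is symmetric, $M_0\preceq M\preceq\beta M_0$ and $\varrho_{M_0}(F-M_0)\le r_0<1$, then $\varrho_M(F-M)\le1-(1-r_0)/\beta$.*

*Proof* Put $R=M-M_0$, and add $\begin{pmatrix}R&-R\\-R&R\end{pmatrix}\succeq0$ to the matrix (3) for $M_0$. The off-diagonal block becomes $F-M$. The diagonal blocks become $M-(1-r_0)M_0\preceq(1-(1-r_0)/\beta)M$. □

**Lemma 5** (Arveson 1975) *The spectral-norm distance from $O\in\mathbb R^{n\times n}$ to the lower triangular matrices is $\max_{1\le j<n}\|O_{1:j,\,j+1:n}\|_2$.*

**Lemma 6** *Let $r=r_{\mathcal S}(M)>0$. There are matrices $U,V$ of equal size, with rows $U_i,V_i$ for $1\le i\le n$, such that $\operatorname{tr}U^TMU=\operatorname{tr}V^TMV=1$ and*

$$U_i\cdot V_j=0\quad\text{for }(i,j)\in\mathcal S, \tag{8}$$

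$$\sum_jm_{ij}\,U_i\cdot V_j=-r\sum_jm_{ij}\,U_i\cdot U_j,\qquad \sum_jm_{ij}\,V_i\cdot U_j=-r\sum_jm_{ij}\,V_i\cdot V_j\quad\text{for all }i. \tag{9}$$

*Proof* Let $F$ attain (2), and put $G=F-M$ and $\tilde G=M^{-1/2}GM^{-1/2}$. The dual of the spectral norm is the nuclear norm. By the Hahn–Banach theorem there is $Y$ of nuclear norm one with $\operatorname{tr}Y^T\tilde G=r$ that is orthogonal to $M^{-1/2}XM^{-1/2}$ for every $X$ with pattern $\mathcal S$.

Take a singular value decomposition $Y=\sum_p\sigma_pa_pb_p^T$, with $\sigma_p>0$ and $\sum_p\sigma_p=1$. Since $\|\tilde G\|_2=r$, each $a_p^T\tilde Gb_p$ equals $r$. Hence $\tilde Gb_p=ra_p$ and $\tilde G^Ta_p=rb_p$.

Let $U$ and $V$ have the columns $\sqrt{\sigma_p}M^{-1/2}a_p$ and $\sqrt{\sigma_p}M^{-1/2}b_p$. Both traces equal one, and $UV^T=M^{-1/2}YM^{-1/2}$ gives (8). Moreover $GV=rMU$ and $G^TU=rMV$, so

$$MV=FV-rMU,\qquad MU=F^TU-rMV .$$

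Multiply row $i$ of the first equation by $U_i$, and row $i$ of the second by $V_i$. The terms with $F$ vanish by (8), which proves (9). □

### 3.1 The Chebyshev bound

**Theorem 7** *Let $M=F-G$ be symmetric positive definite, with $\varrho_M(G)\le r$ and $0<r<1$. For every $q$, every $z^{(0)}\ge0$ and every $k\ge0$, Method 2 satisfies*

$$c_k^2\,\Phi(z^{(k)})+s_k^2\,\Psi(v^{(k)})\le\Phi(z^{(0)}).$$

*In particular, $\Phi(z^{(k)})\le T_k(1/r)^{-2}\,\Phi(z^{(0)})$.*

*Proof* In this proof $\langle a,b\rangle=a^TMb$ and $\|a\|=\|a\|_M$. Denote the errors by

$$\bar z_k=z^{(k)}-z^*,\quad \bar y_k=y^{(k)}-z^*,\quad \bar w_k=w^{(k)}-w^*,\quad \bar v_k=v^{(k)}-w^* .$$

Put $H_k=c_1(I-B_k^{-1}M)$. By Lemma 3, $\|H_k\|\le1$. Also, $H_{k-1}$ is the adjoint of $H_k$ in this inner product.

*Step 1: the recurrence.* For $k\ge0$ define

$$u_k=s_k\bar y_k,\qquad \nu_k=-s_kM^{-1}\bar v_k,\qquad p_k=u_k+\nu_k,$$

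$$a_k=u_{k+1}+e^{-\theta}\nu_k,\qquad b_k=u_{k-1}+e^{\theta}\nu_k,$$

with $u_{-1}=-u_1$. Multiply (7) and the first equation of (6) by $s_{k+1}$. Using $s_{k+1}+s_{k-1}=2c_1s_k$ and $s_{k+1}-s_{k-1}=2s_1c_k$, we get

$$a_k+b_k=2H_kp_k,\qquad u_{k+1}-u_{k-1}=2s_1c_k\bar z_k . \tag{10}$$

Both relations also hold for $k=0$, where $p_0=0$. Since $s_k\mu_k=e^{(k-1)\theta}s_1$ and $s_k(1-\mu_k)=e^{-\theta}s_{k-1}$, the second equation of (6) gives

$$\delta_k:=\nu_k-e^{-\theta}\nu_{k-1}=-e^{(k-1)\theta}s_1M^{-1}\bar w_k\qquad(k\ge1). \tag{11}$$

By the definitions, $p_k-a_{k-1}=\delta_k$ and $b_k-p_{k-1}=e^\theta\delta_k$.

*Step 2: an energy identity.* Let $\mathcal E_k=\|p_k\|^2-\langle a_k,b_k\rangle$. Adjointness and (10) give

$$\langle a_k+b_k,p_{k-1}\rangle-\langle p_k,a_{k-1}+b_{k-1}\rangle=0 .$$

Adding this expression to $\mathcal E_k-\mathcal E_{k-1}$ and regrouping, we obtain

$$\begin{aligned}\mathcal E_k-\mathcal E_{k-1}&=\langle p_k-a_{k-1},\,p_k-b_{k-1}\rangle-\langle b_k-p_{k-1},\,a_k-p_{k-1}\rangle\\ &=\big\langle\delta_k,\ (p_k-b_{k-1})-e^\theta(a_k-p_{k-1})\big\rangle\\ &=\big\langle\delta_k,\ (u_k-u_{k-2})-e^\theta(u_{k+1}-u_{k-1})\big\rangle .\end{aligned}$$

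The terms in $\nu$ cancel in the last line. Put $\Gamma_k=e^{k\theta}c_k$. By (10) and (11),

$$\mathcal E_k-\mathcal E_{k-1}=2s_1^2\,\bar w_k^T(\Gamma_k\bar z_k-\Gamma_{k-1}\bar z_{k-1}). \tag{12}$$

*Step 3: complementarity.* For all $z\ge0$ and $v\ge0$ we have

$$(v-w^*)^T(z-z^*)\ge-w^{*T}z-z^{*T}v, \tag{13}$$

with equality if $v^Tz=0$. Use the equality for $(z^{(k)},w^{(k)})$ and the inequality for $(z^{(k-1)},w^{(k)})$. Then (12) yields

$$\frac{\mathcal E_k-\mathcal E_{k-1}}{2s_1^2}\le-\Gamma_kw^{*T}z^{(k)}+\Gamma_{k-1}w^{*T}z^{(k-1)}-(\Gamma_k-\Gamma_{k-1})z^{*T}w^{(k)} .$$

We have $\Gamma_k-1=e^{k\theta}s_k$ and $\mu_k=(\Gamma_k-\Gamma_{k-1})/(\Gamma_k-1)$. Therefore

$$(\Gamma_k-\Gamma_{k-1})w^{(k)}=(\Gamma_k-1)v^{(k)}-(\Gamma_{k-1}-1)v^{(k-1)} .$$

It follows that

$$\mathcal V_k=\frac{\mathcal E_k}{2s_1^2}+e^{k\theta}\big(c_k\,w^{*T}z^{(k)}+s_k\,z^{*T}v^{(k)}\big)$$

is nonincreasing. Since $\mathcal E_0=\|u_1\|^2=s_1^2\|\bar z_0\|^2$, we have $\mathcal V_0=\Phi(z^{(0)})$.

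*Step 4: a lower bound for $\mathcal V_k$.* By (10) and $\|H_k\|\le1$,

$$\mathcal E_k=\|p_k\|^2-\|H_kp_k\|^2+\tfrac14\|a_k-b_k\|^2\ge s_1^2\,\|c_k\bar z_k+s_kM^{-1}\bar v_k\|^2 .$$

Expand the square and apply (13) to $(z^{(k)},v^{(k)})$. This gives

$$\mathcal V_k\ge\tfrac12c_k^2\|\bar z_k\|_M^2+\tfrac12s_k^2\|\bar v_k\|_{M^{-1}}^2+c_k(e^{k\theta}-s_k)\,w^{*T}z^{(k)}+s_k(e^{k\theta}-c_k)\,z^{*T}v^{(k)} .$$

Since $e^{k\theta}=c_k+s_k$, the right-hand side equals $c_k^2\Phi(z^{(k)})+s_k^2\Psi(v^{(k)})$. □

**Remark 1** The case $k=1$ corresponds to the one-sweep comparison of Park (2027). The weighted use of complementarity in Step 3 is in the spirit of the multipliers of Zames and Falb (1968). The two-step structure enters in Step 2, where consecutive sweeps must be adjoint.

### 3.2 Optimality

A *lift* of order $N$ consists of a map $\pi:\{1,\dots,N\}\to\{1,\dots,n\}$ and a matrix $K\in\mathbb R^{N\times N}$ with $K_{ab}=\delta_{ab}$ whenever $\pi(a)=\pi(b)$. For $X\in\mathbb R^{n\times n}$ we put $X^K=(x_{\pi(a)\pi(b)}K_{ab})$. We use two kinds of lift.

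- A *symmetric lift* has $K=K^T\succeq0$. Then $M^K$ is the matrix $M\otimes I$ of a vector-valued problem, with the unknown at each node restricted to an orthonormal frame of its own.
- A *row lift* has $\sum_{\pi(b)=j}|K_{ab}|\le1$ for all $a$ and $j$. Such lifts inherit weighted diagonal dominance.

Both classes contain $M$ and all its principal submatrices.

Given a lift and $q\in\mathbb R^N$, put $Z_0=\emptyset$. Let $Z_k$ be the smallest index set with the following three properties:

1. It contains the support of $q$.
2. It contains every $a$ with $K_{ab}\ne0$ for some $b\in Z_{k-1}$.
3. If $b\in Z_k$, $K_{ab}\ne0$ and $(\pi(a),\pi(b))\in\mathcal S_k$, then $a\in Z_k$.

A method is *$\mathcal S$-local* if, when started from zero, its approximation $z^{(k)}$ after $k$ half-steps vanishes outside $Z_k$.

This class is wide. A half-step may multiply any stored vectors once by lifted matrices, take moduli and projections, and form combinations with diagonal weights. It may also solve any number of nonsingular linear systems, or LCPs with $P$-matrices, provided their matrices vanish unless $K_{ab}\neq0$ and $(\pi(a),\pi(b))\in\mathcal S_k$. Indeed, by property 3 such a matrix is block triangular with respect to $Z_k$, so the solution vanishes outside $Z_k$ when the right-hand side does.

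All coefficients may be chosen with full knowledge of the problem. In particular, Method 1 is $\mathcal S$-local for all $\Omega$, $E_i$ and $\lambda^{(k,i)}$, as long as each $F_i^{(s)}$ is the lift of a matrix with pattern $\mathcal S_s$.

**Theorem 8** *Let $M$ be symmetric positive definite, let $\mathcal S$ be a pattern with $r=r_{\mathcal S}(M)>0$, and let $k\ge1$.*

(I) *Let $M=F-G$ attain (2). For every symmetric lift and every $q$, Method 2 with the splitting $M^K=F^K-G^K$ and the parameters (4) is $\mathcal S$-local, and*
$$\Phi(z^{(k)})\le T_k(1/r)^{-2}\,\Phi(z^{(0)}).$$

(II) *There are a symmetric lift of order at most $(k+1)n$ and a vector $q$ with $z^*\ne0$ for which every $\mathcal S$-local method started from zero satisfies*
$$\Phi(z^{(k)})\ge T_k(1/r)^{-2}\,\Phi(0).$$

*Proof* (I) By the Schur product theorem, a symmetric lift preserves positive semidefiniteness. Since $I^K=I$, the matrix $M^K$ is positive definite. Apply the same theorem to the matrix in (3), with the factor $\begin{pmatrix}K&K\\K&K\end{pmatrix}$. This gives $\varrho_{M^K}(G^K)\le r$, so Theorem 7 applies. Locality was explained above.

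(II) *The lift.* Take $U,V$ from Lemma 6. For $t=0,\dots,k$, put $X_{i,t}=V_i$ if $t$ is even and $X_{i,t}=U_i$ if $t$ is odd. The indices of the lift are the pairs $(i,t)$ with $X_{i,t}\ne0$, and $\pi(i,t)=i$. We call $t$ the layer of $(i,t)$.

Let $P$ be the adjacency matrix of the path $0,1,\dots,k$, and let $D=\operatorname{diag}(d_t)$ be its degree matrix. Put $\kappa_{i,t}=\sqrt{d_t}\,\|X_{i,t}\|_2$ and

$$K_{(i,t),(j,t')}=\frac{(D+P)_{tt'}\;X_{i,t}\cdot X_{j,t'}}{\kappa_{i,t}\,\kappa_{j,t'}} .$$

Since $D+P\succeq0$, we have $K\succeq0$. By (8), $U_i\cdot V_i=0$, so $K_{(i,t),(i,t')}=\delta_{tt'}$. Thus $K$ defines a symmetric lift.

For $\alpha\in\mathbb R^{k+1}$, define $z[\alpha]_{(i,t)}=\kappa_{i,t}\alpha_t$. Put $\beta_{i,t}=\sum_jm_{ij}X_{i,t}\cdot X_{j,t}$, so that $\sum_i\beta_{i,t}=1$. By (9),

$$(M^Kz[\alpha])_{(i,t)}=\frac{\beta_{i,t}}{\kappa_{i,t}}\big((D-rP)\alpha\big)_t,\qquad z[\alpha']^TM^Kz[\alpha]=\alpha'^T(D-rP)\alpha . \tag{14}$$

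*The right-hand side.* Let $\alpha^*_t=c_{k-t}$ and $\alpha'_t=c_t$, and put $\eta=rs_1s_k$. The identities $c_{t+1}+c_{t-1}=2c_t/r$ and $c_k-rc_{k-1}=\eta$ give

$$(D-rP)\alpha^*=\eta\,e_0,\qquad (D-rP)\alpha'=\eta\,e_k,$$

where $e_0,e_k$ are unit coordinate vectors. Set $z^*=z[\alpha^*]>0$ and $q=-M^Kz^*$. Then $z^*$ solves the LCP with $w^*=0$, so $\Phi(z)=\frac12\|z-z^*\|_{M^K}^2$. By (14), $q$ is supported in layer $0$.

*Propagation.* We claim that $Z_t$ lies in layers $0,\dots,t-1$ for $1\le t\le k$. The matrix $K$ couples only equal or adjacent layers. By induction, it suffices to show that $K_{(i,t),(j,t-1)}=0$ whenever $(i,j)\in\mathcal S_t$. For odd $t$ this entry is a multiple of $U_i\cdot V_j$ with $(i,j)\in\mathcal S$. For even $t$ it is a multiple of $V_i\cdot U_j$ with $(j,i)\in\mathcal S$. Both vanish by (8). Hence $z^{(k)}$ vanishes on layer $k$.

*The error.* Let $y=z[\alpha']$. By (14), $M^Ky$ is supported in layer $k$, and

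$$(z^*-z^{(k)})^TM^Ky=z^{*T}M^Ky=\eta,\qquad \|y\|_{M^K}^2=\|z^*\|_{M^K}^2=c_k\eta .$$

The Cauchy–Schwarz inequality gives $\|z^*-z^{(k)}\|_{M^K}^2\ge\eta/c_k=\|z^*\|_{M^K}^2/c_k^2$. □

**Remark 2** The support argument is the usual one for first-order methods (Nesterov 2004). Turning a trace-class certificate into vectors of an amplified space is standard in operator theory. Together they give a hard problem for each matrix and each pattern.

**Remark 3** Suppose that each half-step may choose freely between $\mathcal S$ and its transpose. In the lift above it then advances at most two layers. The lift with layers $0,\dots,2k$ gives the lower bound $T_{2k}(1/r)^{-2}$. So abandoning the alternation can at most halve the number of half-steps.

We next evaluate $r_{\mathcal S}(M)$. For a nonempty proper index set $J$, let

$$\gamma_J=\max\Big\{\frac{|u^TMv|}{\|u\|_M\|v\|_M}:\ u\ne0\text{ supported in }J,\ v\ne0\text{ supported in }J^c\Big\}.$$

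**Theorem 9** *Let $M$ be symmetric positive definite.*

(I) *If $\mathcal S$ contains no pair of $J\times J^c$, then $r_{\mathcal S}(M)\ge\gamma_J$.*

(II) *For the full lower triangular pattern, $r_{\mathcal S}(M)=\max_{1\le j<n}\gamma_{\{1,\dots,j\}}$.*

(III) *For a full block diagonal pattern, $r_{\mathcal S}(M)=(\kappa_*-1)/(\kappa_*+1)$. Here $\kappa_*$ is the least ratio of extreme eigenvalues of $C^{-1}M$ over symmetric positive definite $C$ with that pattern.*

*Proof* (I) For such $u$ and $v$ we have $u^TFv=0$. Hence $|u^TMv|=|u^TGv|\le\varrho_M(G)\|u\|_M\|v\|_M$.

(II) Write $M=C_1C_1^T=C_2^TC_2$ with $C_1$ and $C_2$ lower triangular, and put $O=C_1^{-1}MC_2^{-1}$. Then $\varrho_M(F-M)=\|C_1^{-1}FC_2^{-1}-O\|_2$, and $C_1^{-1}FC_2^{-1}$ ranges over all lower triangular matrices.

The map $u\mapsto C_1^Tu$ is a bijection of the vectors supported in $\{1,\dots,j\}$. The map $v\mapsto C_2v$ is a bijection of those supported in the complement. Both carry the $M$-norm to the Euclidean norm, and $u^TMv=(C_1^Tu)^TO(C_2v)$. So $\gamma_{\{1,\dots,j\}}=\|O_{1:j,\,j+1:n}\|_2$, and Lemma 5 applies.

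(III) Replacing $F$ by its symmetric part does not increase $\varrho_M(F-M)$. For symmetric $F$, the condition $\varrho_M(F-M)\le r$ means $(1-r)M\preceq F\preceq(1+r)M$. □

By (II), sweeping through $n$ constrained unknowns one at a time is as effective, in the minimax sense, as alternating exact solves across the hardest single cut. The optimal $F$ in (II) may be dense.

### 3.3 The case of $H_+$-matrices

Write $\langle M\rangle=D_M-C$, let $C_k$ be the part of $C$ inside $\mathcal S_k$, and put

$$\mathcal P_k=(D_M-C_k)^{-1}(C-C_k)\ge0 .$$

Let $F_k$ be the part of $M$ inside $\mathcal S_k$, and $G_k=F_k-M$. In the *unrelaxed projected iteration* on a lift, $z^{(k)}$ solves LCP$(F_k^K,\,q-G_k^Kz^{(k-1)})$. For a lifted vector $x$, put $[x]_i=\max_{\pi(a)=i}|x_a|$, an empty maximum being zero.

**Theorem 10** *Let $M$ be an $H_+$-matrix, $\mathcal S$ a pattern and $k\ge1$.*

(I) *On every row lift, the unrelaxed projected iteration satisfies $[z^{(k)}-z^*]\le\mathcal P_k\cdots\mathcal P_1[z^{(0)}-z^*]$.*

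(II) *Let $d>0$ and $\langle M\rangle d\ge0$. There are a row lift of order $(k+1)n$ and a vector $q$ with $[z^*]=d$ for which every $\mathcal S$-local method started from zero satisfies $[z^{(k)}-z^*]\ge\mathcal P_k\cdots\mathcal P_1d$.*

*Proof* (I) Row lifts inherit weighted strict diagonal dominance, so $M^K$ and $F_k^K$ are $H_+$-matrices. The solution of LCP$(A,h)$ satisfies

$$z_a=\max\Big\{0,\,-\Big(h_a+\sum_{b\ne a}A_{ab}z_b\Big)\Big/A_{aa}\Big\}.$$

Subtract these equations for $z^{(k)}$ and $z^*$, and use the row condition on $K$. This gives

$$D_M[z^{(k)}-z^*]\le C_k[z^{(k)}-z^*]+(C-C_k)[z^{(k-1)}-z^*].$$

The claim follows because $(D_M-C_k)^{-1}\ge0$.

(II) Use the indices $(i,t)$, $0\le t\le k$, with $\pi(i,t)=i$. For $i\ne j$ and $t\ge1$, put $K_{(i,t),(j,t')}=-\operatorname{sign}m_{ij}$ in two cases:

- $t'=t$ and $(i,j)\in\mathcal S_t$;
- $t'=t-1$ and $(i,j)\notin\mathcal S_t$.

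All other off-diagonal entries of $K$ are zero. This is a row lift. The matrix $M^K$ is block lower bidiagonal. Its diagonal blocks are $D_M,D_M-C_1,\dots,D_M-C_k$, and its subdiagonal blocks are $-(C-C_t)$.

Let $q$ equal $-D_Md$ on layer $0$ and vanish elsewhere. The solution on layer $t$ is $\mathcal P_t\cdots\mathcal P_1d$. Since $\langle M\rangle d\ge0$ implies $\mathcal P_td\le d$, we have $[z^*]=d$.

No entry of $K$ leads from layer $t-1$ to layer $t$ within $\mathcal S_t$. As in Theorem 8, $z^{(k)}$ therefore vanishes on layer $k$, which proves the bound. □

**Remark 4** Under Theorem 10, no choice of $\lambda^{(k,i)}$ beats the unrelaxed projected iteration in the worst case. A gain over that iteration therefore needs information that row lifts do not preserve, such as symmetry.

## 4 Examples

The bounds in this section are analytical. No numerical experiments are reported.

**Example 1** Let $M=4I-L-L^T$ be the five-point matrix on an $m\times m$ grid in lexicographic order, with $L\ge0$ strictly lower triangular. This is Example 1 of Zhang et al. (2024). Put $h=1/(m+1)$.

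Let $m=p\ell$ with $p\ge2$, and give each processor a strip of $p$ consecutive grid rows. Write $L=\hat L+L_c$, where $L_c$ holds the couplings between strips. Let $\mathcal S_{\min}$ be the pattern of $I+\hat L$, which allows one point sweep per processor. For $\ell\ge2$, let $\mathcal S_{\max}$ be the full block diagonal pattern, which allows exact solves on the strips. For $\ell=1$, let it be the full lower triangular pattern.

**Theorem 11** *In Example 1, let $\mathcal S_{\min}\subseteq\mathcal S\subseteq\mathcal S_{\max}$ and $\cosh\theta_{\mathcal S}=1/r_{\mathcal S}(M)$. Then*

$$\frac1{\sqrt{2(m+1)\ell}}\le\theta_{\mathcal S}\le\frac8{\sqrt{(m+1)\ell}} .$$

*The left-hand rate is achieved by Method 2 with*

$$B=(2+4h)I+\Delta-\hat L,\qquad \frac1{\sinh^2\theta}=\Big(2\ell-\frac32\Big)(m+1), \tag{15}$$

*where $\Delta$ is the diagonal indicator matrix of the grid rows that adjoin another strip.*

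*Proof* We verify Lemma 3(c) for (15). Since $\Delta+L_c+L_c^T\succeq0$,

$$B+B^T-M=8hI+2\Delta+L_c+L_c^T\succeq8hI+\Delta .$$

With $A=2I-L^T$ we have $B-M=(4hI-A)+(\Delta+L_c)$.

From $\|L\|_2\le2$ we get $\|Av\|_2^2\le2\|v\|_M^2$. Also $v^TAv\ge0$, and the least eigenvalue of $M$ is $8\sin^2(\pi h/2)\ge8h^2$. Hence $\|(4hI-A)v\|_2\le2\|v\|_M$.

On each vertical grid line, every $v_a^2$ is at most $1/(4h)$ times the sum of the squared differences along that line, boundary differences included. There are $2(\ell-1)$ interface rows, so $\|v\|_\Delta^2\le\frac{\ell-1}{2h}\|v\|_M^2$. Together with $|u^T(\Delta+L_c)v|\le2\|u\|_\Delta\|v\|_\Delta$, this gives

$$\begin{aligned}|u^T(B-M)v|&\le\Big(2\|u\|_2+\sqrt{2(\ell-1)/h}\,\|u\|_\Delta\Big)\|v\|_M\\ &\le\sqrt{(2\ell-\tfrac32)/h}\;\big(8h\|u\|_2^2+\|u\|_\Delta^2\big)^{1/2}\|v\|_M .\end{aligned}$$

So Lemma 3(c) holds with $\sigma=1/\sinh\theta$ as in (15). Finally, $\theta\ge\tanh\theta=(1+\sigma^2)^{-1/2}\ge(2(m+1)\ell)^{-1/2}$.

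For the upper bound, let $\varphi_{x,y}=\sin(\pi xh)\sin(\pi yh)$, where $y$ is the grid row. Then $\|\varphi\|_M^2\le\pi^2/2$. Let $J$ be the union of the odd strips if $\ell\ge2$, and the first $\lfloor m/2\rfloor$ rows if $\ell=1$.

Split $\varphi=u+v$ along $J$ and $J^c$, and put $\chi=-u^TMv$ and $r=r_{\mathcal S}(M)$. By Theorem 9(I), $\chi\le\frac r2(\|u\|_M^2+\|v\|_M^2)$. Hence

$$\pi^2/2\ge\|u\|_M^2+\|v\|_M^2-2\chi\ge2\chi(1/r-1)\ge\chi\,\theta_{\mathcal S}^2 .$$

A cut between rows $y$ and $y+1$ contributes $\frac{m+1}2\sin(\pi yh)\sin(\pi(y+1)h)$ to $\chi$. For $\ell=1$ this is at least $(m+1)/4$. For $\ell\ge2$ we have $m\ge4$, and at $y=jp$ both sines are at least $\frac85\min(j,\ell-j)/\ell$. Since $\sum_{j=1}^{\ell-1}\min(j,\ell-j)^2\ge\ell^3/14$, both cases give $\chi\ge(m+1)\ell/11$. The bound follows. □

By Theorem 8, the minimax number of half-steps that reduces $\sqrt\Phi$ by a factor $\epsilon$ is $\lceil\operatorname{arcosh}(1/\epsilon)/\theta_{\mathcal S}\rceil$. For $\epsilon\le1/2$ it has order $\sqrt{m\ell}\,\log(1/\epsilon)$. For $\ell\ge2$, exact solves on the strips improve on a single sweep by at most a constant factor.

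For $\ell=1$, the estimate of $A$ is the classical one for SSOR (Young 1971). The term $\Delta$ is the interface correction used in $\ell_1$-smoothers (Baker et al. 2011).

Table 1 evaluates Theorem 7 with (15). The stopping rules in its two rows differ, so the comparison indicates only the order of magnitude.

**Table 1** Two-step iterations for Example 1 with $m=256$

| | $\ell=1$ | $\ell=16$ | $\ell=128$ |
|---|---|---|---|
| Method 2, guaranteed for $\epsilon=10^{-6}$ and every $q$ | 83 | 643 | 1856 |
| Method 1, reported by Zhang et al. (2024) for residual $10^{-6}$ | 29052 | 29394 | 31828 |

**Example 2** By Lemma 4, applied in both directions, the order $\sqrt{m\ell}$ persists for every family of matrices that is uniformly spectrally equivalent to that of Example 1. The splitting matrix of Example 1, suitably scaled, still serves. No smoothness of the coefficients is needed.

The choice of splitting matters here. Let $\ell=1$. Give the vertical edges between rows $y$ and $y+1$ the weight $2$ for even $y$, and call the resulting matrix $\tilde M=D_{\tilde M}-\tilde L-\tilde L^T$. Since $M\preceq\tilde M\preceq2M$, the optimal $1-r$ has order $h$. We show that every AOR-type matrix $F=\Lambda-\beta\tilde L$, with $\Lambda$ diagonal and $r=\varrho_{\tilde M}(F-\tilde M)<1$, has $1-r=O(h^2)$.

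Normalize $\varphi$ by $\|\varphi\|_2=1$, and put $u_{x,y}=(-1)^y\varphi_{x,y}$. Then $\|\varphi\|_{\tilde M}^2=O(h^2)$ and $\|u\|_{\tilde M}^2\ge4$. Summing over the vertical edges gives

$$|u^TF\varphi-\varphi^TFu|=(1+o(1))|\beta|,\qquad u^TFu\le\varphi^TF\varphi+4|\beta|\le2\|\varphi\|_{\tilde M}^2+4|\beta| .$$

The matrix $X=\tilde M^{-1/2}F\tilde M^{-1/2}$ satisfies $\|X-I\|_2\le1$, so both $XX^T$ and $X^TX$ are $\preceq X+X^T$. Hence $|u^TF\varphi|^2$ and $|\varphi^TFu|^2$ are at most $2\,u^TFu\,\|\varphi\|_{\tilde M}^2$. This gives $\beta^2=O(h^2)(h^2+|\beta|)$, so $\beta=O(h^2)$. Therefore $4(1-r)\le u^TFu=O(h^2)$.

With these splittings, Theorem 7 guarantees only a count of order $m$. With the optimal splitting of the same sparsity, the count has order $\sqrt m$.

## 5 Conclusions

For a symmetric positive definite matrix and any sweep pattern, the minimax energy reduction of local two-step methods on symmetric lifts is exactly $T_k(1/r_{\mathcal S}(M))^{-2}$. It is attained by the splitting (2) and the relaxation parameters (4), which are the same on all processors. For an $H_+$-matrix and its row lifts, the unrelaxed projected iteration is already minimax.

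Three questions remain. We have not determined the best $\lambda^{(k,i)}$ for the unmodified Method 1 on one fixed matrix; Theorems 8 and 10 only limit what any such choice achieves on lifts. For overlapping weights $E_i$, our lower bounds apply with the union of the local patterns and need not be sharp. Finally, Method 2 needs an upper bound for $r$, and an adaptive version with the same guarantee would be useful.
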